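# Under a Uniform Rank Condition, the Stationarity Reformulation of Bilevel Optimization Is Exact for a Slow Leader and a Gradient-Descent Follower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many bilevel solvers replace lower-level optimality by stationarity. For a nonconvex lower level this admits saddle points, which a follower running gradient descent is expected to avoid. We show that the leader can take the follower there. The lower level is smooth, the leader knows the model, and the follower starts at a known second-order stationary point. Suppose that the Jacobian of the lower-level gradient in both variables has uniformly full rank. Then every slow sequence with sufficiently small lower-level gradient is shadowed for all time by a true gradient-descent trajectory, with dimension-free constants. The best long-run cost of a slow leader over bounded trajectories then equals the value of the stationarity reformulation, which can lie strictly below the optimistic bilevel value. We also characterize this cost, with no rank hypothesis, for almost every small perturbation of a $C^\infty$ lower level. Finally, for an analytic lower level with full rank on its stationary set, output feedback steers the follower near any point of the initial component of that set. It keeps the lower-level gradient below any small $\varepsilon$ and tolerates disturbances of size $\varepsilon^q$, where $q$ depends on the problem and the target.

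## I. Introduction

This paper asks what a leader can obtain in the bilevel problem

$$
f^\star=\inf_{x\in\mathbb R^n,\ y\in\mathbb R^m} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'} g(x,y') \tag{BLO}
$$

when the follower responds by running gradient descent,

$$
y^{k+1}=y^k-\eta\nabla_y g(x^k,y^k). \tag{1}
$$

The leader chooses $x^0,x^1,\dots$ and nothing else. This is the situation of a hyperparameter schedule during training, or of a principal facing a learning agent. For nonconvex $g(x,\cdot)$, it is not evident whether the attainable responses are global minimizers, local minimizers, or something else.

### A. Related Work

A standard substitute for (BLO) is the stationarity reformulation ($\varepsilon=0$) or its relaxation ($\varepsilon>0$),

$$
f^\star_\varepsilon=\inf_{x,y} f(x,y)\quad\text{s.t.}\quad h(x,y):=\|\nabla_y g(x,y)\|^2\le\varepsilon^2. \tag{2}
$$

Sharifi, Yazdandoost Hamedani and Fazlyab [1] find KKT points of (2) by a sequential QCQP whose iterates are all feasible; see also [2], [3]. Their regularity assumption holds when the rectangular matrix $[\nabla^2_{yx}g\ \ \nabla^2_{yy}g]$ has full rank. This allows $\nabla^2_{yy}g$ to become singular, so feasible paths can lead from minimizers to saddles. These methods update $y$ directly, which the leader in (1) cannot do.

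It has been known since Mirrlees [4] that (2) can differ from (BLO). Moreover, gradient descent on a fixed function almost never converges to a strict saddle [5]. Recent work therefore imposes second-order stationarity [6], selects the response through the follower's algorithm [7], or assumes that no lower-level critical point degenerates [8]. The method of [9] lets the leader choose the follower's initialization, which is fixed here. In finite games, a leader can sometimes beat the Stackelberg value against a learning opponent [10].

The closest result in control is the quasi-static deformation method of Coron and Trélat [11]. It follows a path of equilibria along which the unstable modes are controllable at every point. Control-based continuation tracks unstable branches under similar conditions [12]. Trajectories that follow a repelling branch past a fold are known as canards [13]. Shadowing with a shifted parameter was studied for interval maps in [14], [15].

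### B. Contributions

We show that the rank condition appearing in [1] can replace pointwise controllability. The reason is that the follower's Hessian is symmetric.

1. Along slow feasible sequences with uniformly full rank, we prove shadowing with explicit dimension-free constants (Theorem 1).
2. For generic $g$, we prove shadowing of all bounded slow trajectories with small enough errors, including those that jump between stationary branches (Theorem 2).
3. We identify the value of the slow leader's problem. Under the uniform rank condition it is $f_0^\star$ (Theorem 3).
4. For analytic $g$ with full rank on the stationary set, we construct a robust, anytime-feasible feedback that measures only $\nabla_xg\in\mathbb R^n$ (Theorem 4). It needs no genericity or controllability hypothesis.

Each result requires a positive semidefinite lower-level Hessian at the start. Each holds for all $n,m\ge1$, and so for a single leader variable.

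## II. Main Results

Write $z=(x,y)$ and

$$
c=\nabla_y g,\qquad A=\nabla^2_{yy}g,\qquad B=\nabla^2_{yx}g\in\mathbb R^{m\times n},\qquad H=[B\ \ A].
$$

Let $\mathcal M=\{z:c(z)=0\}$. Norms are Euclidean or operator norms. A *play* is a sequence $(z^k)_{k\ge0}$ satisfying (1).

**Assumption 1 (Lower-level Smoothness).** The function $g$ is $C^2$, $\|H\|\le L$, $H$ is $\rho$-Lipschitz, and $0<\eta\le 1/(2L)$.

**Assumption 2 (Lower-level Regularity).** $H(z)$ has rank $m$ at every $z\in\mathcal M$.

Under these assumptions $\mathcal M$ is an $n$-dimensional manifold. We fix an initial point $z_{\rm in}=(x_{\rm in},y_{\rm in})\in\mathcal M$ with $A(z_{\rm in})\succeq0$, for example a lower-level local minimizer. Its connected component in $\mathcal M$ is denoted by $\mathcal M_0$. Unlike [1], we do not assume that $h$ is coercive, since $\mathcal M$ is unbounded whenever the lower level is solvable for every $x$.

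**Remark 1.** Assumption 2 follows from the *uniform rank condition*

$$
H(z)H(z)^\top\succeq\sigma^2I\quad\text{for all }z,\qquad \sigma>0. \tag{3}
$$

Under (3), the flow $\dot z=-H^\top(HH^\top)^{-1}c$ satisfies $\dot c=-c$ and $\|\dot z\|\le\|c\|/\sigma$. It converges locally uniformly to a continuous retraction onto $\mathcal M$. Hence $\mathcal M$ is connected, and every feasible point of (2) is within $\varepsilon/\sigma$ of $\mathcal M$.

### A. Caveat of Steering via Pointwise Stabilization

By the Hautus test [16], $(A,B)$ is controllable if and only if $B^\top$ annihilates no eigenvector of the symmetric matrix $A$. Assumption 2 is this test at the eigenvalue zero only. It does not make the unstable modes controllable. For example, let

$$
g(x,y)=\tfrac12y^2+2\cos y-b(x)y,\qquad b(x)=x^3/(1+x^2). \tag{4}
$$

Assumption 2 holds, and $\mathcal M$ is the curve $y-2\sin y=b(x)$. Every path in $\mathcal M$ from $y<0$ to $y>0$ passes through the origin, where $A=-1$ and $B=0$. The follower therefore cannot be steered by stabilizing each linearization in turn.

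### B. Steering via Shadowing

We instead correct the whole trajectory at once. The mechanism is easiest to see in continuous time. For symmetric $A(t)$ and compactly supported $\psi$, integration by parts gives

$$
\int_0^\infty\!\big(\|A\psi-\dot\psi\|^2+\|B^\top\psi\|^2\big)=\int_0^\infty\!\big(\|\dot\psi\|^2+\|H^\top\psi\|^2+\psi^\top\dot A\psi\big)+\psi(0)^\top A(0)\psi(0).
$$

Without $B$, this is the identity behind the Witten Laplacian [17]. With $B$, it shows that the adjoint of the linearized dynamics is bounded below when $H$ has uniformly full rank, the motion is slow, and $A(0)\succeq0$. The next theorem rests on a discrete counterpart in the supremum norm.

**Theorem 1 (Dimension-free Shadowing).** *Let Assumption 1 hold, let $\sigma>0$, and put $\kappa=L/\sigma$. Let $(\bar z^k)_{k\ge0}$ satisfy $A(\bar z^0)\succeq0$ and, for all $k$,*

$$
H(\bar z^k)H(\bar z^k)^\top\succeq\sigma^2I,\qquad\|c(\bar z^k)\|\le\varepsilon,\qquad\|\bar z^{k+1}-\bar z^k\|\le\eta\varepsilon .
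$$

*If $1600\kappa^2\rho\varepsilon\le\sigma^2$, there is a play with $y^0=\bar y^0$ such that:*

*(i) $\|z^k-\bar z^k\|\le56\kappa\varepsilon/\sigma$ for all $k$;*

*(ii) $\|\nabla_yg(z^k)\|\le57\kappa^2\varepsilon$ for all $k$;*

*(iii) if $\bar z^k=z^\star\in\mathcal M$ for all large $k$, then $z^k\to z^\star$.*

*Proof.* See Section V. ∎

**Remark 2.** Under Assumptions 1 and 2, any $z^\star\in\mathcal M_0$ is joined to $z_{\rm in}$ by a rectifiable path in $\mathcal M$. Compactness supplies a $\sigma>0$ along this path. Sampling it at spacing $\eta\varepsilon$ and applying Theorem 1 gives a play converging to $z^\star$, whatever the Morse index there. Conversely, every convergent play has its limit in $\mathcal M$.

Under (3), the limits of plays from $y_{\rm in}$ are therefore *exactly* the points of $\mathcal M$. In particular, every iterate of the algorithm in [1] is within $\varepsilon/\sigma$ of such a limit. This is consistent with [5], because the schedule depends on $y^0$.

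To treat general lower levels, we allow reference sequences that leave the feasible set of (2). Define the *defect* of $(\bar z^k)$ by

$$
d_k=(\bar y^{k+1}-\bar y^k)/\eta+c(\bar z^k). \tag{5}
$$

A *$\delta$-pseudo-play* is a sequence with $\|d_k\|\le\delta$ and $\|\bar x^{k+1}-\bar x^k\|\le\delta$ for all $k$. It describes a slow leader who may also nudge every coordinate of the follower.

**Assumption 3 (Transient Controllability).** Let $(z^k)$ be any play with constant $x$ and $c(z^0)\ne0$. If $\psi_{k-1}=(I-\eta A(z^k))\psi_k$ for $k\ge1$ and $B(z^k)^\top\psi_k=0$ for $k\ge0$, then $\psi_0=0$.

**Proposition 1 (Genericity).** *Let $g\in C^\infty$ satisfy Assumption 1 with $\eta<1/(2L)$. For Lebesgue-almost every sufficiently small polynomial $\pi$ of degree at most $4m+4$, the function $g(z)+\pi(z)e^{-\|z\|^2}$ satisfies Assumptions 1–3, with slightly larger $L$ and $\rho$.*

**Theorem 2 (Generic Shadowing).** *Let Assumptions 1–3 hold and let $\mathcal K$ be compact. There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$, every $\delta$-pseudo-play in $\mathcal K$ starting at $z_{\rm in}$ stays within $C\delta$ of a play with $y^0=y_{\rm in}$. If the pseudo-play is eventually equal to $z^\star\in\mathcal M$, the play can be chosen to converge to $z^\star$.*

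Both statements are proved in Section V.

### C. Value Analysis

Let $f$ be continuous. For a compact set $\mathcal K\ni z_{\rm in}$ and a speed $v>0$, consider the plays in $\mathcal K$ with $y^0=y_{\rm in}$, $\|x^0-x_{\rm in}\|\le v$, and $\|x^{k+1}-x^k\|\le v$. Define

$$
V(\mathcal K,v)=\inf_{\text{such plays}}\ \liminf_{N\to\infty}\frac1N\sum_{k<N}f(z^k),\qquad V^\star=\inf_{\mathcal K}\ \lim_{v\downarrow0}V(\mathcal K,v).
$$

The limit exists by monotonicity. Thus $V^\star$ is the leader's best long-run cost in the two-timescale limit. Its definition imposes no stationarity constraint.

Let $\mathcal R$ consist of the points $z\in\mathcal M$ for which some compact set contains, for every $\delta>0$, a $\delta$-pseudo-play that starts at $z_{\rm in}$ and is eventually equal to $z$. This is chain reachability in the sense of Conley [18].

**Theorem 3 (Value of a Slow Leader).** *Under Assumptions 1 and 2:*

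*(i) $\inf_{\mathcal R}f\le V^\star\le\inf_{\mathcal M_0}f$.*

*(ii) If $\mathcal M$ is connected, in particular under (3), then $V^\star=f_0^\star$.*

*(iii) If Assumption 3 holds, then $V^\star=\inf_{\mathcal R}f$.*

*Proof.* Let $z^\star\in\mathcal M_0$. For small $\varepsilon$, the plays of Remark 2 lie in a fixed compact set, have leader speed $O(\varepsilon)$, and converge to $z^\star$. Hence $V^\star\le f(z^\star)$. Under Assumption 3, Theorem 2 gives the same bound for every $z^\star\in\mathcal R$.

For the lower bound, fix $\mathcal K$. Let $C_g$ bound $\|\nabla_xg\|$ on a product of balls containing $\mathcal K$. By the descent lemma, every admissible play satisfies

$$
g(z^{k+1})\le g(z^k)-\tfrac\eta2\|c(z^k)\|^2+C_gv .
$$

Telescoping gives $\limsup_N\frac1N\sum_{k<N}\|c(z^k)\|^2\le2C_gv/\eta$. A play with cost at most $V(\mathcal K,v)+\sqrt v$ therefore contains a point $z_v$ with

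$$
f(z_v)+\|c(z_v)\|^2/\sqrt v\le V(\mathcal K,v)+O(\sqrt v).
$$

Since $f$ is bounded on $\mathcal K$, the points $z_v$ accumulate as $v\to0$ at some $z\in\mathcal M$ with $f(z)\le\lim_vV(\mathcal K,v)$. Stop each play at $z_v$, prepend $z_{\rm in}$, and append $z,z,\dots$. This gives $\delta$-pseudo-plays in $\mathcal K$ with $\delta\to0$ along a subsequence. Thus $z\in\mathcal R$, proving (i) and (iii). Part (ii) follows from (i) and $\mathcal R\subseteq\mathcal M$. ∎

### D. Steering via Output Feedback

The schedules above are open loop, and along saddles they need exact knowledge of $y^0$. We now allow unknown disturbances and give the leader a measurement:

$$
y^{k+1}=y^k-\eta\big(\nabla_yg(z^k)+\xi^k\big),\qquad o^k=\nabla_xg(z^k)+\zeta^k. \tag{6}
$$

The key fact is that a permanently uncontrollable mode cannot become unstable. Its eigenvalue is real and would have to cross zero, which Assumption 2 forbids.

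**Lemma 1 (Hidden Modes Are Stable).** *Let $g$ be real analytic and satisfy Assumptions 1 and 2. Let $\gamma:\mathbb R\to\mathcal M$ be analytic with $\gamma(0)=z_{\rm in}$, and let $S>0$. There are $\mu\in(0,L]$ and a finite set $\mathcal E$ such that, for $t\in[0,S]\setminus\mathcal E$, every eigenvector of $A(\gamma(t))$ annihilated by $B(\gamma(t))^\top$ has eigenvalue at least $\mu$.*

*Proof.* By Rellich's theorem [19, Ch. II, §6], $A(\gamma(t))=\sum_i\lambda_i(t)\Pi_i(t)$. Here the $\lambda_i$ are distinct analytic functions, and the $\Pi_i$ are analytic, mutually orthogonal projections summing to $I$. The analytic function

$$
\Delta_i=\det(\Pi_iBB^\top\Pi_i+I-\Pi_i)
$$

vanishes exactly when $B^\top$ annihilates a nonzero vector in the range of $\Pi_i$.

If $\Delta_i\equiv0$, Assumption 2 shows that $\lambda_i$ never vanishes. Since $\lambda_i(0)\ge0$, it is positive throughout. Let $\mu$ be the minimum of these branches on $[0,S]$, or $L$ if there are none. Let $\mathcal E$ consist of the zeros in $[0,S]$ of the remaining $\Delta_i$ and of the differences $\lambda_i-\lambda_j$, $i\ne j$. Outside $\mathcal E$, each eigenspace is the range of one $\Pi_i$, and the claim follows. ∎

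**Theorem 4 (Robust Anytime-Feasible Steering).** *Let $g$ be real analytic and satisfy Assumptions 1 and 2. Let $z^\star\in\mathcal M_0$ have geodesic distance $\ell$ from $z_{\rm in}$, and let $\tau>0$. There are $q,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$, there is a rule computing $x^k$ from $o^0,\dots,o^{k-1}$ such that, whenever $\|y^0-y_{\rm in}\|$ and all $\|\xi^k\|,\|\zeta^k\|$ are at most $\varepsilon^q$, the solution of (6) satisfies:*

*(i) $\|\nabla_yg(z^k)\|\le\varepsilon$ and $\|z^{k+1}-z^k\|\le\eta\varepsilon$ for all $k$;*

*(ii) $\|z^k-z^\star\|\le\tau$ for all $k\ge(\ell+\tau)/(\eta\varepsilon)$.*

*Proof.* See Section VI. ∎

**Remark 3.** The constant $\ell$ is optimal subject to (i). Suppose that $\ell_1/(\eta\varepsilon)$ rounds sufficed, with $\ell_1<\ell$, along a sequence $\varepsilon,\tau\to0$. The polygonal paths through the iterates would have length at most $\ell_1$. By the Arzelà–Ascoli theorem, a subsequence would converge to a path in $\mathcal M$ from $z_{\rm in}$ to $z^\star$ of length at most $\ell_1$, which is impossible.

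## III. Examples

### A. One Leader Variable and a Lower-level Maximum

Let $n=1$, write $y_0=x$, and set

$$
f=\sum_{i=1}^m y_i^2,\qquad g=\sum_{i=1}^m\Big(\tfrac32y_i^2+6\cos y_i-y_{i-1}y_i\Big).
$$

The function $g(x,\cdot)$ is coercive. The columns of $H$ belonging to $x,y_1,\dots,y_{m-1}$ form a bounded triangular matrix with diagonal $-1$, so (3) holds. At every second-order stationary point, $3-6\cos y_i\ge0$ for all $i$, and hence $f\ge m\pi^2/9$. Theorem 3 thus gives

$$
V^\star=f_0^\star=0,\qquad\text{while}\qquad f^\star\ge m\pi^2/9 .
$$

The value $0$ is reached at the origin, where $A\prec0$. From any local minimizer, a convergent scalar schedule makes gradient descent converge to a strict local *maximum* in $m$ dimensions.

### B. Role of the Assumptions

*Rank.* For $g=\frac12(y_1-x)^2$ with $m=2$, the function $h$ satisfies the PL condition used in [1], and $\mathcal M$ is connected. However, $y_2$ never moves. That condition therefore cannot replace Assumption 2 in Theorem 3(ii).

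*Initial Hessian.* For $g=\frac12(y_1-x)^2-\frac12y_2^2$, the constant sequence $(0,0,\varepsilon)$ meets every hypothesis of Theorem 1 except $A(\bar z^0)\succeq0$. Every play with $y_2^0=\varepsilon$ diverges.

*Analyticity.* In (4), take instead a smooth $b$ with $b=0$ on $[-1,1]$, $b'>0$ elsewhere, and $b(x)=x$ for $|x|\ge2$. Assumption 2 holds and $\mathcal M$ is connected, so Theorems 1 and 3 apply. Near the origin, $x$ has no effect on $y$, and arbitrarily small outward disturbances expel $y$ from $[-\frac12,\frac12]$. Hence Theorem 4 fails for $C^\infty$ lower levels.

## IV. Conclusion

Under the uniform rank condition, the stationarity reformulation gives the exact value for a slow, fully informed leader facing gradient descent from a second-order stationary start. Its saddle points are responses that this leader can induce. For analytic lower levels, they can be approached robustly from $n$ measurements per round.

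All the constructions use the model. The constants of Theorem 1 are explicit, whereas those of Theorems 2 and 4 depend on the problem, and we do not claim that $q$ is optimal. Unknown lower levels and disturbances of fixed size remain open.

## V. Appendix

### A. Derivations and Proofs

Given a reference $(\bar z^k)$, let $A_k,B_k,H_k$ be evaluated at $\bar z^k$. Put $P_k=I-\eta A_k$, so that $\frac12I\preceq P_k\preceq\frac32I$. For sequences $w_k=(u_k,e_k)\in\mathbb R^{n+m}$ with $e_0=0$, define

$$
(Dw)_k=(e_{k+1}-P_ke_k)/\eta+B_ku_k .
$$

We call $D$ *$\Gamma$-solvable* if every bounded $r$ has a preimage $w$ with $\|w\|_\infty\le\Gamma\|r\|_\infty$, which can be chosen to tend to zero when $r$ does. The first lemma is the iteration of Graves [20].

**Lemma 2.** *Suppose that $D$ is $\Gamma$-solvable and that the defect (5) satisfies $4\rho\Gamma^2\|d\|_\infty\le1$. Then there is a play $z$ with $y^0=\bar y^0$ and $\|z-\bar z\|_\infty\le2\Gamma\|d\|_\infty$. If $d_k\to0$, it can be chosen with $z^k-\bar z^k\to0$.*

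*Proof.* Let $\mathcal N(w)_k=c(\bar z^k+w_k)-c(\bar z^k)-H_kw_k$. The sequence $\bar z+w$ is a play exactly when $\mathcal F(w):=d+Dw+\mathcal N(w)=0$. On the ball of radius $2\Gamma\|d\|_\infty$, the map $\mathcal N$ has Lipschitz constant $2\rho\Gamma\|d\|_\infty\le1/(2\Gamma)$.

Start from $w^{(0)}=0$, and let $w^{(j+1)}-w^{(j)}$ be a preimage of $-\mathcal F(w^{(j)})$ as in the definition of solvability. Then $\mathcal F(w^{(j+1)})=\mathcal N(w^{(j+1)})-\mathcal N(w^{(j)})$. By induction, the iterates stay in the ball and $\|\mathcal F(w^{(j)})\|_\infty\le2^{-j}\|d\|_\infty$. They converge uniformly to a zero of $\mathcal F$. If $d_k\to0$, every iterate can be chosen to tend to zero, and then so does the limit. ∎

**Lemma 3.** *If $A_0\succeq0$, $H_kH_k^\top\succeq\sigma^2I$, and $\|A_{k+1}-A_k\|\le\eta\sigma^2/24$ for all $k$, then $D$ is $(14L/\sigma^2)$-solvable.*

*Proof.* We seek a solution of the form

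$$
u_k=B_k^\top\psi_k\quad(k\ge0),\qquad e_k=(P_k^{-1}\psi_{k-1}-\psi_k)/\eta\quad(k\ge1).
$$

Define the symmetric matrices

$$
Q_k=A_kP_k^{-1}A_k+B_kB_k^\top+\eta^{-2}(P_{k+1}^{-1}-P_k^{-1}).
$$

The sum of the first two terms lies between $\frac23H_kH_k^\top$ and $2H_kH_k^\top$. The last term has norm at most $4\|A_{k+1}-A_k\|/\eta\le\sigma^2/6$. Hence $\frac{\sigma^2}2I\preceq Q_k\preceq3L^2I$.

Using $P_k^{-1}+P_k-2I=\eta^2A_kP_k^{-1}A_k$, the equation $Dw=r$ becomes

$$
\begin{aligned}
(2I+\eta^2Q_k)\psi_k&=\psi_{k-1}+\psi_{k+1}+\eta^2r_k,\qquad k\ge1,\\
(I+\eta A_0+\eta^2Q_0)\psi_0&=\psi_1+\eta^2r_0 .
\end{aligned} \tag{7}
$$

Put $t=\eta^2\sigma^2/2$ and $R=2\|r\|_\infty/\sigma^2$. The matrices on the left are at least $(2+t)I$ and $(1+t)I$, respectively. Inverting them turns (7) into a fixed-point equation for a contraction in the supremum norm. Since $\eta^2\|r\|_\infty=tR$, this contraction preserves the ball of radius $R$. If $r_k\to0$, it also preserves sequences tending to zero. Thus (7) has a solution with $\|\psi\|_\infty\le R$, which tends to zero when $r$ does.

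By (7), the second differences of $\psi$ have norm at most $4\eta^2L^2R$. Comparing $\psi_{k+N}-\psi_k$ with $N(\psi_{k+1}-\psi_k)$ for $N=\lceil1/(\eta L)\rceil$ gives

$$
\|\psi_{k+1}-\psi_k\|\le\frac{2R}N+2(N-1)\eta^2L^2R\le4\eta LR .
$$

Finally, $e_k=P_k^{-1}A_k\psi_{k-1}-(\psi_k-\psi_{k-1})/\eta$. Therefore $\|e_k\|\le6LR$ and $\|u_k\|\le LR$, so $\|w\|_\infty\le7LR$. ∎

**Proof of Theorem 1.** We have $\|A_{k+1}-A_k\|\le\rho\eta\varepsilon\le\eta\sigma^2/24$, so Lemma 3 applies with $\Gamma=14\kappa/\sigma$. Also $\|d\|_\infty\le2\varepsilon$, and hence

$$
4\rho\Gamma^2\|d\|_\infty\le1568\,\kappa^2\rho\varepsilon/\sigma^2\le1 .
$$

Lemma 2 gives (i). It also gives (iii), since in that case $d$ is eventually zero. Part (ii) follows because $c$ is $L$-Lipschitz and $\kappa\ge1$. ∎

**Proof of Theorem 2.** The adjoint of $D$ is

$$
(D^*\psi)_k=\big(B_k^\top\psi_k,\ (\psi_{k-1}-P_k\psi_k)/\eta\big),
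$$

with the second entry omitted at $k=0$. We claim that there are $\Gamma_0,\delta_0>0$ such that

$$
\|\psi\|_{\ell^1}\le\Gamma_0\|D^*\psi\|_{\ell^1} \tag{8}
$$

for all $\psi\in\ell^1$ and all $\delta_0$-pseudo-plays in $\mathcal K$ starting at $z_{\rm in}$. The argument is of limit-operator type [21].

If the claim fails, then for each integer $i\ge1$ there are a $(1/i)$-pseudo-play and a $\psi\ne0$ with $i\|D^*\psi\|_{\ell^1}\le\|\psi\|_{\ell^1}$. Set

$$
S_j=\sum_{k\ge0}\frac{\|\psi_k\|+i\|(D^*\psi)_k\|}{1+(k-j)^2}>0 .
$$

Since $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$, we have $\sum_{j\ge0}S_j\le8\|\psi\|_{\ell^1}$. Thus some $j=j_i$ satisfies $S_j\le8\|\psi_j\|$. After normalizing $\|\psi_j\|=1$,

$$
\|\psi_{j+k}\|\le8(1+k^2),\qquad\|(D^*\psi)_{j+k}\|\le8(1+k^2)/i .
$$

Along a subsequence, either $j_i$ is constant, or $j_i\to\infty$ and we shift the indices by $j_i$. A further subsequence converges pointwise. The limit is an orbit of (1) with constant $x$. In the first case it starts at $z_{\rm in}$, and in the second it is indexed by $\mathbb Z$. It carries a nonzero sequence $\psi$ of at most quadratic growth with

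$$
\psi_{k-1}=P_k\psi_k,\qquad B_k^\top\psi_k=0 .
$$

Every $\psi_k$ is nonzero, because the $P_k$ are invertible. By Assumption 3, every point of the orbit is stationary. The orbit is therefore constant, and $\psi_k=P^{-k}\psi_0$.

On $\mathbb Z$, polynomial growth in both directions forces $A\psi_0=0$. In the first case $P^{-1}\succeq I$, so polynomial forward growth forces the same conclusion. Hence $H^\top\psi_0=0$, contradicting Assumption 2. This proves (8).

For bounded $r$, the functional $D^*\psi\mapsto\langle r,\psi\rangle$ has norm at most $\Gamma_0\|r\|_\infty$. Its Hahn–Banach extension is a sequence $w$ with $Dw=r$ and the same bound. On sequences tending to zero, we use the fact that an operator whose adjoint satisfies (8) maps the open unit ball onto a set containing the open ball of radius $1/\Gamma_0$ [22, Thm. 4.13]. Thus $D$ is $2\Gamma_0$-solvable. After decreasing $\delta_0$, Lemma 2 applies. ∎

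**Proof of Proposition 1.** Small perturbations of the stated form preserve Assumption 1. We use parametric transversality: if a smooth map is a submersion in a parameter, then for almost every parameter, zero is a regular value in the remaining variables [23]. The dimension count follows the idea of [24].

At a given point $\hat z$, adding $\langle a,y-\hat y\rangle$ to $\pi$ changes $c(\hat z)$ by $e^{-\|\hat z\|^2}a$. Thus $c$ is a submersion in $\pi$, and Assumption 2 holds for almost every $\pi$.

For Assumption 3, let $N=2m+2$. Consider the open set of triples $(\pi,z^0,\psi_0)$ with $c(z^0)\ne0$ and $\psi_0\ne0$. Generate $y^k$ by (1) at constant $x^0$, put $\psi_k=P_k^{-1}\psi_{k-1}$, and define

$$
\Theta(\pi,z^0,\psi_0)=(B_k^\top\psi_k)_{k<N}\in\mathbb R^{nN}.
$$

The gradient step is injective, so the orbit never reaches a stationary point. Hence $g$ strictly decreases along it, and the $y^k$ are distinct. For arbitrary $J_k\in\mathbb R^{n\times m}$, let

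$$
\chi(y)=\sum_{k<N}J_k(y-y^k)\prod_{l<N,\ l\ne k}\frac{\|y-y^l\|^2}{\|y^k-y^l\|^2}.
$$

The polynomial $\langle x-x^0,\chi(y)\rangle$ has degree at most $2N=4m+4$. Adding it to $\pi$ leaves $g(x^0,\cdot)$ unchanged, and so also $y^k$ and $\psi_k$. It changes $B_k^\top\psi_k$ by $e^{-\|z^k\|^2}J_k\psi_k$. Therefore $\Theta$ is a submersion in $\pi$. Since $nN>n+2m$, a regular value of $\Theta(\pi,\cdot,\cdot)$ is not attained. This gives Assumption 3 for almost every $\pi$. ∎

## VI. Extended Appendix

This section proves Theorem 4. Put $v=\eta\varepsilon$. Constants in $O(\cdot)$ are independent of $v$, and $v$ is taken sufficiently small throughout.

### A. The Reference Trajectory

The manifold $\mathcal M_0$ is analytic and complete. By the Hopf–Rinow theorem, there is an analytic unit-speed geodesic $\gamma:\mathbb R\to\mathcal M_0$ with $\gamma(0)=z_{\rm in}$ and $\gamma(\ell)=z^\star$. Apply Lemma 1 with $S=\ell+\tau$, and choose $\ell'\in(\ell,\ell+\tau/2)\setminus\mathcal E$.

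Take a smooth $\varphi$ equal to $0$ on $(-\infty,0]$ and to $\ell'$ on $[S,\infty)$, with $0<\varphi'<1$ on $(0,S)$. Put $Z_0=\gamma\circ\varphi$. We correct this curve by the usual adiabatic expansion; compare [25].

**Lemma 4.** *Let $\Psi(s,v,a,a')$ and $a_0(s)$ be smooth, with $\Psi(s,0,a_0(s),a_0(s))=0$. Suppose that the derivative $J(s)$ of $a\mapsto\Psi(s,0,a,a)$ at $a_0(s)$ is onto. For every integer $\nu\ge1$, there is a smooth $a(s,v)=\sum_{j<\nu}v^ja_j(s)$ such that, locally uniformly in $s$,*

$$
\Psi\big(s,v,a(s,v),a(s+v,v)\big)=O(v^\nu).
$$

*Proof.* Suppose that the residual is $v^jr_j(s)+O(v^{j+1})$ with $j\ge1$. Adding $v^ja_j$ changes it by $v^jJa_j+O(v^{j+1})$. Choose $a_j=-J^\top(JJ^\top)^{-1}r_j$ and continue. ∎

Apply Lemma 4 to $\Psi(z,z')=y'-y+\eta c(z)$ and $Z_0$. Here $J=\eta H$ is onto. We obtain $Z(s,v)$, of an order $\nu$ to be fixed at the end. All corrections vanish for $s\le0$ and $s\ge S$. The reference $\bar z^k=Z(kv,v)$ starts at $z_{\rm in}$ and equals $\gamma(\ell')$ for $kv\ge S$. It has defect $O(v^\nu)$ and satisfies

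$$
\|\bar z^{k+1}-\bar z^k\|\le v\max\varphi'+O(v^2). \tag{9}
$$

### B. Control over Short Blocks

Write $P(s,v)=I-\eta A(Z(s,v))$ and $B(s,v)=B(Z(s,v))$.

**Lemma 5.** *There are $N_0,b>0$, independent of $\nu$, with the following property. Let $N=\lceil N_0\log(1/v)\rceil$. For every $s$ and either sign, the system*

$$
e_{i+1}=P(s\pm iv,v)e_i+B(s\pm iv,v)u_i
$$

*admits a linear map $e_0\mapsto(u_0,\dots,u_{N-1})$ of norm at most $v^{-b}$ for which $\|e_N\|\le\frac12\|e_0\|$.*

*Proof.* We treat the plus sign. The other case follows by the same argument after reflecting $s$.

*Step 1: finite order of degeneracy.* Fix $s_0\in[0,S]$. Choose $a\in(0,\mu)$ below every positive eigenvalue of $A(Z_0(s_0))$. Near $s_0$, take smooth orthonormal bases of the spectral subspaces of $A(Z_0(s))$ below and above $a$. In these moving coordinates write $e=(e',e'')$, with system blocks $P_{ij}$ and $B_i$. At $v=0$, the off-diagonal blocks vanish, $P_{11}$ and $P_{22}$ have disjoint spectra, and $\|P_{22}\|<1-\eta a$.

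At $v=0$, define

$$
\Delta(s)=\det\sum_{i<m}P_{11}^iB_1B_1^\top P_{11}^i,
$$

with an empty determinant equal to one. This is independent of the bases and is an analytic function of $\varphi(s)$. By Lemma 1 and the Hautus test, it is nonzero when $\varphi(s)\notin\mathcal E$. It follows that $\Delta^{(p)}(s_0)\ne0$ for some $p\ge0$:

- If $0<s_0<S$, this holds by analyticity and $\varphi'(s_0)>0$.
- If $s_0=S$, take $p=0$, since $\ell'\notin\mathcal E$.
- If $s_0=0$, take $p=0$. The lower subspace is $\ker A(z_{\rm in})$, on which $B^\top$ is injective by Assumption 2.

Shrink the interval so that $|\Delta^{(p)}|$ is bounded below and the spectral gap is uniform. Finitely many such intervals cover $[0,S]$. Those at the endpoints extend to half-lines, where the system is constant. Let $\bar p$ be the largest order and $\underline a$ the smallest threshold used. These depend only on $Z_0$. Set $N_0=(\bar p+1)/(\eta\underline a)$ and $b=\bar p+1$. Since $Nv\to0$, each block lies in one interval of the cover.

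*Step 2: decoupling.* Apply Lemma 4, with $a_0=0$ and an order $\nu'$, to

$$
\Psi(X,X')=P_{11}X+P_{12}-X'(P_{21}X+P_{22}).
$$

The derivative $X\mapsto P_{11}X-XP_{22}$ is invertible because the spectra are disjoint. We obtain $X(s,v)=O(v)$. Let $\tilde e=e'-Xe''$, and let the subscript $+$ denote the next step. Then

$$
\begin{aligned}
\tilde e_+&=(P_{11}-X_+P_{21})\tilde e+(B_1-X_+B_2)u+O(v^{\nu'})e'',\\
e''_+&=P_{21}\tilde e+(P_{22}+P_{21}X)e''+B_2u .
\end{aligned} \tag{10}
$$

*Step 3: control.* First omit the $O(v^{\nu'})$ term. Let $\Delta(s,v)\ge0$ be the determinant of the $m$-step reachability Gramian of the first equation, started at $s$. It is smooth and equals $\Delta(s)$ at $v=0$. Hence $|\partial_s^p\Delta(s,v)|\ge\omega$ for some constant $\omega>0$.

The $p$th forward difference with step $v$ equals $v^p\partial_s^p\Delta$ at an intermediate point. Consequently,

$$
\Delta(s+jv,v)\ge2^{-p}\omega v^p\quad\text{for some }j\in\{0,\dots,p\}.
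$$

The Gramian is bounded, so its inverse at that point has norm $O(v^{-p})$. Wait $j$ steps, drive $\tilde e$ to zero in $m$ steps, and then apply no input. All inputs and states are $O(v^{-p})\|e_0\|$. In the remaining steps $\tilde e=0$, and $e''$ contracts by the factor $1-\eta a$. The choice of $N_0$ gives $\|e_N\|=O(v)\|e_0\|$.

The one-step matrices in (10) have norm at most $2$. Restoring the omitted term therefore changes $e_N$ by $O(2^Nv^{\nu'-p})\|e_0\|$. This is $O(v)\|e_0\|$ once $\nu'\ge N_0+\bar p+1$. ∎

### C. Proof of Theorem 4

Let $w_k=(u_k,e_k)=z^k-\bar z^k$, where now $e_0$ need not vanish. The leader can compute

$$
\tilde o_k=o^k-\nabla_xg(\bar z^k)-\nabla^2_{xx}g(\bar z^k)u_k .
$$

While $\|w_k\|\le1$, Taylor expansion of (6) gives

$$
\begin{gathered}
e_{k+1}=P_ke_k-\eta B_ku_k+\alpha_k,\qquad\tilde o_k=B_k^\top e_k+\beta_k,\\
\|\alpha_k\|+\|\beta_k\|=O\big(\|w_k\|^2+v^\nu+v^q\big).
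\end{gathered} \tag{11}
$$

Group the rounds into blocks of length $N$. Let $E_j=e_{jN}$, and let $U_j$ and $O_j$ stack the $u_k$ and $\tilde o_k$ of block $j$. Then

$$
E_{j+1}=\Phi_jE_j+R_jU_j+\hat\alpha_j,\qquad O_j=W_jE_j+T_jU_j+\hat\beta_j,
$$

where $\hat\alpha_j,\hat\beta_j$ are linear in the $\alpha_k,\beta_k$ of that block. Since $\|P_k\|\le3/2$, all these linear maps have norm at most $v^{-N_0}$. The same bound holds for the maps giving the states inside a block.

Lemma 5 with the plus sign gives $F_j$ with $\|\Phi_j+R_jF_j\|\le\frac12$. For estimation we use the duality between control and observation in gradient systems [26]. Number the rounds of the block $0,\dots,N-1$. Because the $P_i$ are symmetric, the backward recursion $\psi_i=P_i\psi_{i+1}+B_iu_i'$ yields

$$
\psi_0=\Phi_j^\top\psi_N+W_j^\top(u'_0,\dots,u'_{N-1}).
$$

Lemma 5 with the minus sign thus gives, after transposition, $G_j$ with $\|\Phi_j+G_jW_j\|\le\frac12$. Both gains are $O(v^{-b})$.

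The leader starts from $\hat E_0=0$ and uses the causal rule

$$
U_j=F_j\hat E_j,\qquad\hat E_{j+1}=\Phi_j\hat E_j+R_jU_j+G_j(W_j\hat E_j+T_jU_j-O_j).
$$

With $\tilde E_j=E_j-\hat E_j$, this gives

$$
\begin{aligned}
\tilde E_{j+1}&=(\Phi_j+G_jW_j)\tilde E_j+\hat\alpha_j+G_j\hat\beta_j,\\
E_{j+1}&=(\Phi_j+R_jF_j)E_j-R_jF_j\tilde E_j+\hat\alpha_j .
\end{aligned}
$$

Summing the two geometric series, we obtain

$$
\|w_k\|\le v^{-b'}\max\Big\{\|e_0\|,\ \max_{i<k}\big(\|\alpha_i\|+\|\beta_i\|\big)\Big\}, \tag{12}
$$

where the positive integer $b'$ depends only on $N_0$ and $b$. In particular, $b'$ does not depend on $\nu$.

Now fix $\nu=q=2b'+4$. If $\|w_i\|\le v^{b'+2}$ for all $i<k$, then (11) and (12) give $\|w_k\|=O(v^{b'+4})\le v^{b'+2}$. By induction, $\|w_k\|\le v^2$ for every $k$.

By (9), $\|z^{k+1}-z^k\|\le v\max\varphi'+O(v^2)$. By (6), $\|c(z^k)\|\le\|y^{k+1}-y^k\|/\eta+\varepsilon^q$. Since $\max\varphi'<1$, these two bounds prove (i). For $kv\ge S$, we have $\|z^k-z^\star\|\le v^2+\tau/2\le\tau$, which proves (ii). ∎
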